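# Graphs That Admit the Paradox of Choice under Obligatory Product Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Apt and Simon studied social network games in which each player has to select a product, and described four paradoxes caused by adding or removing a product. We ask on which graphs these paradoxes can occur when the weights, thresholds and product sets may be chosen freely.

We show that adding one product can lead from a Nash equilibrium to one that is strictly worse for everybody if and only if the nodes from which the whole graph is reachable span two disjoint cycles and a cycle of length at least three. On each such graph, five products suffice to make the new game weakly acyclic, with the worse equilibrium as its only Nash equilibrium. The condition can be tested in polynomial time.

For the requirement that every improvement path from the old equilibrium be finite and end in a worse one, we settle the case of 2-connected undirected graphs. The paradox then occurs, even with symmetric weights, on all of them except the triangle and the 4-cycle. We also determine the directed graphs that admit each of the other three paradoxes.

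## 1 Introduction

People who choose between competing products often benefit from making the same choice as their acquaintances. Apt and Markakis [1] modelled this by social networks with multiple products, and Apt and Simon [3] studied the games that arise when nobody may abstain. Up to normalization, and apart from the source nodes, these are the coordination games on weighted directed graphs with bonuses of [4].

In these games more choice can be harmful. A network is called *vulnerable* in [3] if offering one more product to one player forces the players out of a Nash equilibrium and into one that all of them like less. This is a counterpart of the Braess paradox. For the latter we know which graphs are responsible: Milchtaich [7] proved that an undirected two-terminal road network is immune exactly when it is series-parallel. Here we ask the corresponding question for social networks:

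> On which graphs can one additional product make everybody worse off?

Earlier work provides examples and some sufficient conditions for immunity. In the model in which abstaining is allowed, Apt, Markakis and Simon [2] distinguished between a paradox that occurs along some improvement path and one that occurs along all of them. They showed that the second kind requires three products, and they also analyzed simple cycles. Raskin and Nikitenkov [8] then constructed a vulnerable network in that model, with more than thirty players. We are not aware of a characterization of the graphs in either model.

Our main result characterizes all directed graphs on which the paradox can occur along some improvement path. The nodes from which the whole graph can be reached have to span two disjoint cycles, and must not form an undirected tree. On the same graphs a much stronger phenomenon is possible. The new product destroys all Nash equilibria but one, this one is strictly worse for everybody, and random profitable deviations reach it with probability 1.

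The definition in [3] also excludes infinite improvement paths, and this makes a difference. We prove that a 2-connected undirected graph carries a vulnerable network in this sense unless it is a triangle or a 4-cycle. The exception is of interest because the example of a vulnerable network in [3, Section 5.1] uses a subgraph of the undirected 4-cycle. So that example is incorrect, and no choice of weights, thresholds or products repairs it. The existence claim of [3] does hold, and we give a correct example with four players. For arbitrary graphs this version of the question remains open.

Finally, we determine the graphs that carry *fragile*, *unsafe* and *inefficient* networks, the remaining three paradoxes of [3]. These cases are much simpler.

## 2 Preliminaries

### 2.1 Strategic games

Consider a finite game with at least two players and payoff functions $p_i$. Given a joint strategy $s=(s_i,s_{-i})$, a strategy $t$ of player $i$ is a ***better response*** if $p_i(t,s_{-i})>p_i(s)$. It is a ***best response*** if it maximizes $p_i(\cdot,s_{-i})$. A switch to a better response is a ***profitable deviation***, in short a ***move***, and is written $i:t$. A joint strategy in which no move is possible is a ***Nash equilibrium***.

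An ***improvement path*** is a sequence of moves that is infinite or ends in a Nash equilibrium. The game is ***weakly acyclic*** if a finite improvement path starts at each joint strategy. We write $s>s'$ if $p_i(s)>p_i(s')$ for all $i$.

### 2.2 Social networks

Graphs are finite and directed, without self-loops or parallel edges. Cycles are simple and directed, and may have length 2. Disjoint means node-disjoint. We call a graph ***undirected*** if the reverse of each edge is also an edge.

A node $j$ is a ***neighbour*** of $i$ if $(j,i)$ is an edge, and $N(i)$ is the set of neighbours of $i$. A node without neighbours is a ***source node***. We denote by $\mathit{init}(G)$ the subgraph of $G$ induced by the nodes from which all nodes can be reached. If it is non-empty, then it is strongly connected and no edge enters it from outside.

A ***network*** $\mathcal S$ on $G$ consists of

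- a weight $w_{ji}\ge 0$ for each edge $(j,i)$, with $\sum_{j\in N(i)}w_{ji}\le1$ for each $i$,
- a finite non-empty set $P(i)$ of products for each node $i$,
- a threshold $\theta(i,t)\in(0,1]$ for each $t\in P(i)$.

If $\mathcal S'$ is obtained from $\mathcal S$ by adding one product, with a threshold, to one set $P(i)$, then $\mathcal S'$ is an ***expansion*** of $\mathcal S$ and $\mathcal S$ is a ***contraction*** of $\mathcal S'$.

### 2.3 Social network games

In the game $\mathcal G(\mathcal S)$ the players are the nodes, and player $i$ selects a product from $P(i)$. A source node receives a constant payoff. Any other node receives

$$p_i(s)=\beta_i(s_i)+\sum_{j\in N(i),\ s_j=s_i}w_{ji},$$

where $\beta_i(t):=-\theta(i,t)$ is the ***bonus*** of $t$.

We use two conventions in our constructions. First, we allow arbitrary non-negative weights and real bonuses. Multiplying all of them by a small positive constant and then subtracting $\frac12$ from each bonus yields a network in the above sense, with the same preferences.

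Second, edges that we do not mention have weight 0. All games we construct are ***generic***: no player is ever indifferent between two of his products. In a generic game a sufficiently small increase of the weights does not change the set of moves, and it preserves $s>s'$. So all weights can be made positive afterwards.

Let $s$ be a Nash equilibrium of $\mathcal G(\mathcal S)$ and $\mathcal S'$ an expansion of $\mathcal S$. If $s$ and $\mathcal S'$ can be chosen with the stated property, we call $\mathcal S$

- ***possibly vulnerable***: some improvement path in $\mathcal G(\mathcal S')$ leads from $s$ to a Nash equilibrium $s'$ with $s>s'$;
- ***vulnerable***: each improvement path in $\mathcal G(\mathcal S')$ that starts at $s$ is finite and ends in a Nash equilibrium $s'$ of both games with $s>s'$;
- ***almost surely vulnerable***: $\mathcal G(\mathcal S')$ is weakly acyclic and has exactly one Nash equilibrium $s'$, which is also a Nash equilibrium of $\mathcal G(\mathcal S)$ and satisfies $s>s'$.

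The first notion corresponds to $\exists s$-vulnerability in [2], and the second is that of [3]. In the third case every finite improvement path ends in $s'$. Moreover, if moves are selected uniformly at random, then $s'$ is reached with probability 1 from every joint strategy. Each of the last two notions implies the first.

## 3 Vulnerability in arbitrary graphs

The following is our main result.

**Theorem 1.** *For every directed graph $G$ the following are equivalent.*

*(i) Some network on $G$ is possibly vulnerable.*

*(ii) Some network on $G$ with positive weights and at most five products is almost surely vulnerable.*

*(iii) $\mathit{init}(G)$ contains two disjoint cycles, and it contains a cycle of length at least 3 (possibly one of these two).*

Clearly (ii) implies (i). We establish the other two implications in turn.

### 3.1 Necessary conditions

The two disjoint cycles come from the initial equilibrium.

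**Lemma 2.** *Let $s$ be a Nash equilibrium of $\mathcal G(\mathcal S)$ and let $\mathcal S'$ add the product $t$ to $P(v)$. Suppose that an improvement path in $\mathcal G(\mathcal S')$ starts at $s$ and ends in $s'$, with $s>s'$. Then $\mathit{init}(G)$ contains a cycle all of whose nodes select $s_v$ in $s$, and a cycle all of whose nodes select $t$ in $s$.*

*Proof.* Since $s'$ is a Nash equilibrium, for each $i$

$$p_i(s_i,s'_{-i})\le p_i(s')<p_i(s).$$

So $i$ has a neighbour $f(i)$ with $s_{f(i)}=s_i\neq s'_{f(i)}$. In particular, $f(i)$ moves. The first move of a player other than $v$ has to be preceded by a move of one of his neighbours. Hence all players who move can be reached from $v$, and therefore so can all players. Thus $v$ belongs to $\mathit{init}(G)$.

The first move is $v:t$, so

$$p_v(t,s'_{-v})\le p_v(s')<p_v(s)<p_v(t,s_{-v}).$$

Consequently $v$ has a neighbour $j$ with $s_j=t$. Iterating $f$ from $v$ and from $j$ produces the two cycles. Node $v$ can be reached from both, so both lie in $\mathit{init}(G)$. □

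An undirected tree can contain many disjoint cycles of length 2. It is excluded by a counting argument.

**Lemma 3.** *Suppose that a finite sequence of moves leads from $s$ to $s'$. Let $R$ be a non-empty set of nodes that induces a strongly connected graph with no cycle of length at least 3. Assume that no node outside $R$ with an edge into $R$ moves. Then for some $i\in R$ we have $p_i(s')\ge p_i(s)$, where the inequality is strict if $i$ moves.*

*Proof.* Each edge within $R$ lies on a cycle, necessarily of length 2. So $R$ induces an undirected tree, which has $|R|-1$ pairs of adjacent nodes.

For adjacent $i,j\in R$, let $n_{ji}$ be the number of moves in which $j$ adopts the current product of $i$, minus the number of moves in which $j$ abandons the current product of $i$. The moves that make $i$ and $j$ agree alternate with those that end their agreement. Hence $n_{ij}+n_{ji}\ge-1$, and at most one of these two integers is negative.

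So at most $|R|-1$ of the numbers $n_{ji}$ are negative, and some $i\in R$ has $n_{ji}\ge0$ for all his neighbours $j\in R$. The claim follows, because $p_i(s')-p_i(s)$ equals $\sum_j w_{ji}n_{ji}$ plus the gains of $i$ from his own moves. □

### 3.2 The construction

We first extract a convenient spanning subgraph from condition (iii).

**Lemma 4.** *Suppose that $G$ satisfies (iii). Then its nodes can be partitioned into two trees $A$ and $B$ contained in $G$, with edges directed away from their roots $x$ and $y$, so that $G$ also has edges*

$$(x',x),\ (u,y)\quad\text{with } x',u\in A,\qquad\quad (y',y),\ (q,x)\quad\text{with } y',q\in B,$$

*and one of the following holds:*

1. *$u\ne x$;*
2. *$u=x$, $q=y$, and $x'$ is not a child of $x$.*

*Proof.* By a *link* we mean two disjoint cycles $C,D$ in $\mathit{init}(G)$, together with a path $\pi$ from $C$ to $D$ and a path $\pi'$ from $D$ to $C$, such that the paths have no internal node in $C\cup D$ and no common internal node. We claim that there is a link in which $C$ has length at least 3, or $\pi$ and $\pi'$ do not form a cycle of length 2.

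Suppose first that $\mathit{init}(G)$ has a cycle $C$ of length at least 3 that is disjoint from another of its cycles. Let $K$ be a strongly connected component of $\mathit{init}(G)-C$ that contains a cycle. Take a shortest path $\pi$ from $C$ to $K$, a cycle $D$ in $K$ through the last node of $\pi$, and a shortest path $\pi'$ from $D$ to $C$. A common internal node of the two paths would belong to $K$, contrary to the choice of $\pi$. So this is a link.

Otherwise take disjoint cycles $C,D$ and a cycle $L$ of length at least 3, all in $\mathit{init}(G)$. Then $L$ meets both $C$ and $D$. Cut $L$ at the nodes of $C\cup D$. One of the pieces, $\pi$, leads from $C$ to $D$, and another, $\pi'$, leads from $D$ to $C$. Being parts of $L$, they do not form a cycle of length 2. This proves the claim.

Let $(u,y)$ and $(q,x)$ be the last edges of $\pi$ and $\pi'$. Let $(x',x)$ be the edge of $C$ entering $x$, and $(y',y)$ the edge of $D$ entering $y$. Deleting these four edges from the link leaves two disjoint trees rooted at $x$ and $y$. All nodes of $G$ can be reached from them, so we can attach the remaining nodes one at a time.

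If $u\ne x$ we are done. If $q\neq y$ we exchange the roles of the two trees. In the remaining case $\pi$ and $\pi'$ form a cycle of length 2. Then $C$ has length at least 3, so $x'$ is not a child of $x$. □

*Proof of Theorem 1.* (i) ⇒ (iii). Lemma 2 provides two cycles, which are disjoint because $t\ne s_v$. If $\mathit{init}(G)$ had no cycle of length at least 3, then Lemma 3, applied to its set of nodes, would contradict $s>s'$.

(iii) ⇒ (ii). The new product will start an oscillation whose only exit is the adoption of an inferior product $z$, which nobody uses initially. An equilibrium formed by such an extra product also appears in [3, Section 3.1]. There it cannot be reached from the oscillation, whereas we need it to be reachable from everywhere.

Take the trees from Lemma 4. The edges of the trees and the edge $(y',y)$ get weight 10, and $(u,y)$ gets weight 30. We specify product sets and bonuses by tables, in which an empty entry means that the product is unavailable. For the nodes of $B$ we put:

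| | $b$ | $c$ | $z$ |
|---|---|---|---|
| $y$ | 0 | −15 | −21 |
| children of $y$ | 0 | 1 | |
| other nodes of $B$ | 0 | −1 | |

The data for $A$ depend on the case in Lemma 4 and are given below. In both cases the expansion adds $b$ to $P(x)$. All weights are multiples of 10 and the bonuses of each player are distinct modulo 10, so the games are generic.

Call a joint strategy *settled* if all players other than $x$ and $y$ play best responses. The payoff of such a player depends only on his own product and that of his parent. So for each choice $t$ of $x$ and $t'$ of $y$ there is exactly one settled joint strategy, denoted by $[t,t']$. Any joint strategy can be settled by moves, going down the trees. In $[t,t']$ all nodes of $B\setminus\{y\}$ select $b$ if $t'=b$, and $c$ otherwise. An arrow between settled joint strategies stands for one move of $x$ or $y$ followed by settling.

Put $s:=[a,b]$ and $s':=[z,z]$. In $s$ all of $A$ will select $a$, and in $s'$ all of $A$ will select $z$. In each case we check that

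- $s$ is a Nash equilibrium before the expansion, $s'$ is one after it, and $s>s'$;
- from each settled joint strategy one can reach $s$ or $s'$;
- from $s$ one can reach $s'$.

Then $s'$ can be reached from everywhere. So the expanded game is weakly acyclic and has no other Nash equilibrium. Since $x$ does not select $b$ in $s'$, it is also a Nash equilibrium of the original game.

**Case 1: $u\neq x$.** Put $w_{x'x}=10$ and $w_{qx}=20$. Let $\zeta=-1$ if $q\ne y$, and $\zeta=-21$ if $q=y$.

| | $a$ | $b$ | $c$ | $d$ | $z$ |
|---|---|---|---|---|---|
| $x$ | 0 | −5 (new) | | −2 | $\zeta$ |
| other nodes of $A$ | 0 | | 1 | −2 | −1 |

In $[t,t']$ the nodes of $A\setminus\{x\}$, among them $u$ and $x'$, select $c$ if $t=b$, and $t$ otherwise.

In $s$ all payoffs are 10, and no deviation in the original game yields more than 1. In $s'$ the children of $y$ get 1 and would get 0 by deviating. All other players get 9 and would get at most 1. This proves the first item.

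For the second item we have the following moves, with the new and the old payoff in parentheses:

- $[b,t']\to[b,c]$ for $t'\ne c$ (at least 15 against at most 10);
- $[b,c]\to[a,c]$ ($0>-5$);
- $[t,t']\to[t,b]$ for $t\in\{a,d\}$ and $t'\neq b$ (0 against at most $-5$);
- $[t,b]\to[b,b]$ for $t\ne b$ (15 against at most 10);
- $[z,c]\to[z,z]$ ($9>-5$).

They lead from each settled joint strategy to $s$ or $s'$, and they also give $s\to[b,b]\to[b,c]$.

If $q\neq y$, we continue with $[b,c]\to[z,c]$ ($-1>-5$) and reach $s'$. If $q=y$, we continue with $[b,c]\to[d,c]$ ($-2>-5$) and then, without settling, make the following moves:

1. $y:b$ ($0>-5$);
2. $x:b$ ($15>8$);
3. $i:z$ for all $i\in A\setminus\{x\}$, going down the tree ($-1>-2$ for the children of $x$, and $9>-2$ for the others);
4. $y:z$ ($9>0$, since $y'$ still selects $c$);
5. $x:z$ ($9>-5$).

The outcome is $s'$.

**Case 2: $u=x$, $q=y$, and $x'$ is not a child of $x$.** Put $w_{x'x}=30$ and $w_{yx}=10$.

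| | $a$ | $b$ | $c$ | $z$ |
|---|---|---|---|---|
| $x$ | 0 | 22 (new) | 3 | −11 |
| children of $x$ | 0 | −2 | | −1 |
| other nodes of $A$ | 0 | | 1 | −1 |

In $[t,t']$ the nodes of $A\setminus\{x\}$ select $a$ if $t\in\{a,c\}$, and $z$ if $t=z$. If $t=b$, then the children of $x$ select $b$ and the deeper nodes, among them $x'$, select $c$.

Player $x$ gets 30 in $s$, against at most 3 from a deviation in the original game. He gets 29 in $s'$, against at most 22. For the other players the payoffs and bounds are as in Case 1. This proves the first item.

The second item follows from the moves

- $[b,t']\to[c,t']$ (at least 33 against at most 32);
- $[c,t']\to[a,t']$ (30 against at most 13);
- $[a,t']\to[a,b]$ for $t'\ne b$ (0 against at most $-5$);
- $[z,b]\to[b,b]$ ($32>19$);
- $[z,c]\to[z,z]$ ($9>-5$).

Finally, $s\to[b,b]$ ($32>30$). From there we make the following moves, without settling in between:

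1. $x:c$ ($33>32$);
2. $y:c$ ($15>10$);
3. $i:c$ for all $i\in B\setminus\{y\}$, going down the tree (at least 9 against 0);
4. $i:z$ for all $i\in A\setminus\{x\}$, going down the tree ($-1>-2$ for the children of $x$, and $9>1$ for the others);
5. $x:z$ ($19>13$);
6. $y:z$ ($9>-5$).

The outcome is again $s'$. In both cases genericity allows us to make all weights positive. □

McCuaig [6] showed that one can decide in polynomial time whether a directed graph has two disjoint cycles. Thomassen [9] proved that such cycles exist whenever all out-degrees, or equivalently all in-degrees, are at least 3. This has the following consequence.

**Corollary 5.** *The conditions of Theorem 1 can be tested in polynomial time. They hold whenever $\mathit{init}(G)$ is non-empty and each of its nodes has at least three neighbours.*

*Proof.* A strongly connected graph has a cycle of length at least 3 if and only if it is not an undirected tree. This is easy to test, and a tree has a node with at most one neighbour. For the two disjoint cycles, apply the quoted results to $\mathit{init}(G)$, which contains all neighbours of its nodes. □

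Condition (iii) is also necessary for $\exists s$-vulnerability in the model of [2]. Indeed, such a network has no source nodes, and for the other nodes abstaining amounts to selecting a product with bonus 0 that is available to nobody else.

## 4 Vulnerability in undirected graphs

We now turn to vulnerability as defined in [3]. Recall that an undirected graph is 2-connected if it has at least three nodes and remains connected after the removal of any one of them. Weights on an undirected graph need not be symmetric. When they are, the game has an exact potential, namely the sum of the bonuses of the selected products and of the weights of the undirected edges whose ends agree (see [5]).

**Theorem 6.** *A 2-connected undirected graph carries a vulnerable network if and only if it is neither a triangle nor a 4-cycle. In that case the weights can be chosen positive and symmetric.*

The proof relies on two examples with symmetric weights. We write $t\,(\beta)$ for a product with bonus $\beta$, and $*$ for a product available to no other player. In both examples the weights are multiples of 4 and the bonuses of each player are distinct modulo 4, so the games are generic.

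**Example 7.** Take the undirected cycle $1,2,3,4$ with $w_{12}=w_{34}=40$ and $w_{23}=w_{41}=4$. In the first variant we join 4 and 2 by an edge of weight 8. In the second we join them through a new node 5, with $w_{45}=12$ and $w_{52}=8$.

| node | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| products | $a\,(0),\ *\,(38)$ | $a\,(0),\ c\,(1),\ d\,(-1)$ | $b\,(0),\ c\,(37)$ | $b\,(0),\ d\,(17)$ | $b\,(0),\ d\,(-10)$ |
| initial payoff | 40 | 40 | 40 | 40 or 52 | 12 |
| final payoff | 38 | 7 | 37 | 25 or 29 | 10 |

The joint strategy in which 1 and 2 select $a$ and the others select $b$ is a Nash equilibrium. Add $b\,(37)$ to $P(1)$. In each of the first four steps exactly one move is possible:

$$1:b\ (41>40),\qquad 2:c\ (1>0),\qquad 3:c\ (41>40),\qquad 4:d\ (17>4\text{ or }16).$$

The remaining moves are $5:d$ ($2>0$) if node 5 is present, followed by $2:d$ ($7>5$), with $1:*$ ($38>37$) inserted at any point. All improvement paths therefore end in the same joint strategy. It does not use the added product and it is strictly worse for everybody. So the network is vulnerable. □

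By Lemma 2, the first variant has the least possible number of players.

**Example 8.** Take the undirected cycle $1,\dots,n$ with $n\ge5$. Put $w_{12}=w_{23}=8$, $w_{34}=4$, $w_{n1}=16$, and $w_{i,i+1}=20$ for $4\le i<n$.

| node | 1 | 2 | 3 | 4 | $5,\dots,n-1$ | $n$ |
|---|---|---|---|---|---|---|
| products | $a\,(0),\ *\,(2)$ | $a\,(0),\ b\,(1),\ d\,(2)$ | $a\,(0),\ c\,(1),\ d\,(-1)$ | $b\,(0),\ c\,(17)$ | $b\,(0),\ *\,(21)$ | $b\,(0),\ *\,(17)$ |
| initial payoff | 8 | 16 | 8 | 20 | 40 | 20 |
| final payoff | 2 | 10 | 7 | 17 | 21 | 17 |

The joint strategy in which 1, 2 and 3 select $a$ and the others select $b$ is a Nash equilibrium. After we add $b\,(-7)$ to $P(1)$, the only improvement path is

$$1:b\ (9>8),\quad 2:b\ (9>8),\quad 3:c\ (1>0),\quad 4:c\ (21>20),\quad 5:*,\ \dots,\ n-1:*\ (21>20),$$
$$n:*\ (17>16),\quad 1:*\ (2>1),\quad 2:d\ (2>1),\quad 3:d\ (7>5).$$

So this network is vulnerable as well. □

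As in the examples of [2, 3, 8], the first move starts a chain of changes that eventually deprives the new product of its support.

*Proof of Theorem 6.* (⇐) Let $G$ be 2-connected and different from the triangle and the 4-cycle. If $G$ has no cycle of length at least 5, then $G$ is not itself a cycle. So it has two nodes joined by three internally disjoint paths, and their lengths can only be $1,2,2$ or $2,2,2$. Hence $G$ always contains the graph of Example 7 or of Example 8.

We extend that network to $G$. We maintain genericity, vulnerability, and the fact that on each improvement path from the initial equilibrium $s$ every player abandons his initial product and never returns to it.

Let $k$ be a new node adjacent to a node $j$ that is already present. Give their edge weight $2\varepsilon$ in both directions. Give $k$ the products $s_j\,(0)$ and $*\,(\varepsilon)$, and put $s_k:=s_j$. For small $\varepsilon>0$ the moves of the old players are unaffected and their payoffs still strictly decrease. Player $k$ moves exactly once, after $j$ has abandoned $s_j$, and his payoff drops from $2\varepsilon$ to $\varepsilon$. Once all nodes have been added, we give the remaining edges a sufficiently small positive weight.

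(⇒) The triangle has no two disjoint cycles, so Lemma 2 excludes it.

Suppose that a network on the undirected cycle $1,2,3,4$ is vulnerable, with arbitrary, not necessarily symmetric, weights. By Lemma 2 and symmetry we may assume that $s=(a,a,b,b)$ with $a\ne b$, and that $b$ is added to $P(1)$. We work in the expanded game. Put

$$h_i:=p_i(s),\qquad M_i:=\max_t\beta_i(t).$$

A best response always yields at least $M_i$. A product that yields more than $M_i$ has to be selected by a neighbour of $i$. We also repeatedly use the fact that a best response remains one when another player adopts it.

Call player $i$ *content* if his payoff is at least $h_i$. By assumption, all improvement paths from $s$ are finite, and nobody is content in a Nash equilibrium reachable from $s$.

Call an edge $(j,i)$ *heavy* if $w_{ji}+M_i\ge h_i$. The edges $(1,2)$, $(2,1)$, $(3,4)$ and $(4,3)$ are heavy by the form of $s$. So is $(4,1)$, because $1:b$ is a move at $s$. Finally, call a product $t$ *safe for $j$* if $w_{jk}+\beta_k(t)\ge h_k$ for some node $k$ adjacent to $j$ to which $t$ is available.

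**Property 1.** *Let $j,j'$ be opposite nodes of the cycle such that all four edges leaving them are heavy. Let $\delta$ be safe for $j$, with $\beta_j(\delta)=M_j$. Then $j$ does not select $\delta$ in any joint strategy reachable from $s$.*

*Proof.* Suppose otherwise, and let $K$ consist of the other two nodes. Continue from such a joint strategy by moves to best responses, giving priority first to $K$, then to $j'$, and last to $j$. When $j$ moves, he takes $\delta$ if it is a best response.

Call a joint strategy *quiet* if both nodes of $K$ play best responses. We show that each quiet joint strategy on this path satisfies one of the following:

- (A) the product of $j$ is safe for $j$;
- (B) some node of $K$ is content, and the payoff of $j'$ is at least $M_{j'}$.

In both cases some node of $K$ is content. This is a contradiction, since the path ends in a Nash equilibrium.

The first quiet joint strategy satisfies (A). Between two consecutive quiet ones, $j$ or $j'$ moves to some product $t$, and then the nodes of $K$, which are not adjacent, respond. A node $k\in K$ that already selected $t$ keeps it. He is content afterwards, because he had at least $M_k$ and gained the weight of a heavy edge.

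Suppose that $j'$ moves. If (A) held, it still holds. If (B) held, then $j'$ now gets more than $M_{j'}$, so some node of $K$ selects $t$. That node is content, and the responses of $K$ do not lower the payoff of $j'$. So (B) holds.

Suppose that $j$ moves. If $t=\delta$, then (A) holds. Otherwise $\delta$ is not a best response, so $j$ now gets more than $M_j$, and some $k\in K$ selects $t$. There are two possibilities.

- Player $j'$ does not select $t$. Then $t$ was a best response of $k$ although no neighbour selected it, so $\beta_k(t)=M_k$. As $(j,k)$ is heavy, (A) holds.
- Player $j'$ selects $t$. By the priority rule he was playing a best response, so he had at least $M_{j'}$. His payoff does not drop and $k$ is content, so (B) holds. □

We now follow one sequence of moves from $s$. Player 1 is content throughout, so none of the joint strategies below can be a Nash equilibrium.

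After $1:b$ we are in $(b,a,b,b)$, where only player 2 can move. Let him move to a best response $c$. We have $c\neq b$, as otherwise we would reach a Nash equilibrium. So $\beta_2(c)=M_2$.

In $(b,c,b,b)$ the only candidates for a move are $1:c$ and $3:c$. If $3:c$ is a move, then $w_{23}+\beta_3(c)>h_3$. Then $(2,3)$ is heavy and $c$ is safe for 2, which contradicts Property 1 with $j=2$ and $j'=4$. So player 3 plays a best response, and we continue with $1:c$.

In $(c,c,b,b)$ only player 4 can move. His payoff is $h_4\ge M_4$, so the move is $4:c$. Hence $w_{14}+\beta_4(c)>h_4$, and $(1,4)$ is heavy.

In $(c,c,b,c)$ only player 3 can move. Let him move to a best response $d$. As before, $d\ne c$ and $\beta_3(d)=M_3$.

In $(c,c,d,c)$ player 2 gets $w_{12}+M_2\ge h_2$. If $2:d$ is a move, then $(3,2)$ is heavy and $d$ is safe for 3. This contradicts Property 1 with $j=3$ and $j'=1$. So players 1, 2 and 3 play best responses.

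Now let players 4, 1 and 2 take a turn, in this order. When the turn of player $i$ comes, the other three play best responses. Moreover, $i$ gets at least $M_i$; for player 1 this holds because his payoff is the same as in $(c,c,b,b)$. His neighbours select only $c$ or $d$, so $i:d$ is his only possible move. Either one of the three cannot move, or we arrive at $(d,d,d,d)$, where everybody plays a best response. In both cases we have reached a Nash equilibrium in which player 1 is content, a contradiction. □

The example in [3, Section 5.1] has the edges $(1,2)$, $(2,1)$, $(3,4)$, $(4,3)$, $(1,3)$ and $(4,2)$. With the values given there, $w_{12}=0$ and $\theta(2,t_1)<\theta(2,t_4)$, the proposed final joint strategy $(t_4,t_4,t_3,t_3)$ admits the move $2:t_1$. Adding two edges of weight 0 turns this graph into the undirected 4-cycle, so by Theorem 6 no network on it is vulnerable. It does satisfy condition (iii), so by Theorem 1 it carries an almost surely vulnerable network.

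## 5 Other paradoxes

### 5.1 Fragile and unsafe networks

Following [3], a network whose game has a Nash equilibrium is ***fragile*** if the game of some expansion has none. It is ***unsafe*** if the game of some contraction has none.

**Theorem 9.** *A directed graph carries a fragile network if and only if it has a cycle of length at least 3. The same holds for unsafe networks.*

*Proof.* Suppose that there is no such cycle, and that a non-empty sequence of moves returns to its starting point. In the subgraph induced by the players who move, take a strongly connected component $R$ that no edge enters. By Lemma 3 the payoff of some player in $R$ has strictly increased, which is impossible. So every game on this graph has only finite improvement paths, and hence has a Nash equilibrium.

For the converse we subdivide the triangle of [3, Section 3.1]. Give weight 10 to the edges of a cycle $1\to2\to\dots\to n\to1$ with $n\ge3$. Node 1 has the products $a\,(0),\,b\,(1)$. Node 2 has $b\,(0),\,c\,(1)$. The nodes $3,\dots,n$ have $c\,(0),\,a\,(1)$. Every other node has a single product.

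If node 1 selects $a$, the successive best responses of $2,\dots,n$ are all $c$, and then node 1 prefers $b$. If node 1 selects $b$, they are $b,a,\dots,a$, and then node 1 prefers $a$. So there is no Nash equilibrium. One does exist if we remove $a$ from $P(1)$, and also if we add $*\,(12)$ to $P(1)$, since in both cases the choice of node 1 is fixed. The first of these networks is fragile and the second is unsafe. □

### 5.2 Inefficient networks

A network is ***inefficient*** [3] if for some Nash equilibrium $s$ and some contraction, each improvement path from $s$ in the new game ends in a Nash equilibrium $s'$ of both games with $s'>s$. Here a path starts with an arbitrary choice by the node $v$ that lost a product.

**Theorem 10.** *A directed graph $G$ carries an inefficient network if and only if $\mathit{init}(G)$ contains a cycle.*

*Proof.* In an inefficient network $p_i(s'_i,s_{-i})\le p_i(s)<p_i(s')$ for each $i$, so each node has a neighbour who changes his product. As in Lemma 2, it follows that $v$ lies in $\mathit{init}(G)$. So does a neighbour of $v$, and hence $\mathit{init}(G)$ contains a cycle.

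Conversely, let $v$ lie on a cycle of $\mathit{init}(G)$. Give weight 10 to the edges of a spanning tree directed away from $v$, and to one edge entering $v$. Give each node the products $a\,(0)$ and $b\,(1)$. When everybody selects $a$, we have a Nash equilibrium with all payoffs equal to 10. Remove $a$ from $P(v)$. Then $v$ selects $b$, and every other node moves to $b$ exactly once, after its parent. The outcome is a Nash equilibrium of both games with all payoffs equal to 11. □

## 6 Conclusions

We determined how the paradoxes of [3] depend on the underlying graph. Inefficiency requires a cycle from which all nodes can be reached. Fragility and unsafety require a cycle of length at least 3. The paradox of choice, in both its possible and its almost sure form, requires two disjoint cycles and a cycle of length at least 3, all within $\mathit{init}(G)$. In each case the condition is also sufficient.

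When infinite improvement paths are excluded as well, condition (iii) remains necessary but is no longer sufficient. Among 2-connected undirected graphs the 4-cycle is the only graph on which the two versions differ. We do not know a characterization for this version that covers all directed graphs. Nor do we know whether five products are needed in Theorem 1.
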